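\documentclass[prd,onecolumn,eqsecnum,nofootinbib,notitlepage,letterpaper]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Second order errors of matched filtering without a finite kurtosis:\\ the case of a phase linear in the parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The first correction to the Cram\'er--Rao lower bound (CRLB) for matched filter timing is proportional to the kurtosis of the noise-weighted spectrum. For an inspiral in shot noise this kurtosis diverges with the upper frequency cutoff, although the CRLB converges. We determine what takes its place. We consider signals in Gaussian noise whose Fourier phase is linear in a fixed number of unknown parameters, with a finite Fisher matrix and a compact search region free of ambiguities. For every such signal we obtain the leading correction to the covariance at high signal-to-noise ratio (SNR). It equals a saturated kurtosis minus the energy lost by a Burgers flow. It is asymptotically at most twice the correction that every estimator incurs on average, apart from the usual prior term, and the factor two is attained. The two corrections agree if and only if the spectrum belongs to one of two classes, at opposite extremes of smoothness. An inspiral without cutoff belongs to neither. Its relative excess timing variance decays as $\mathrm{SNR}^{-4/3}$, and tapering the templates divides this excess by $2^{1/3}$. The SNR needed to meet a small tolerance grows as the $5/2$ power of the factor by which other unknown parameters enlarge the bound on the timing error.
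\end{abstract}

\maketitle

\section{Introduction}

The accuracy with which a gravitational wave interferometer measures the parameters of a compact binary is usually forecast with the Cram\'er--Rao lower bound (CRLB). Matched filtering gives the maximum likelihood estimate (MLE), which approaches this bound as the signal-to-noise ratio (SNR) $\rho$ grows. To decide how large $\rho$ must be, Zanolin, Vitale and Makris \cite{ZVM} compared the first two orders of the expansion of the covariance in powers of $\rho^{-2}$. For the arrival time alone, the ratio of the two orders is
\begin{equation}\label{kurt}
\frac{C_2(t)}{\sigma_t^2}=\frac{1}{\rho^2}\,\frac{K_4K_0}{K_2^2},\qquad
K_j=\int_{f_{low}}^{f_{cut}} f^j\,\frac{|h(f)|^2}{S_h(f)}\,\ud f ,
\end{equation}
so that $\rho^2$ should be much larger than the kurtosis of the spectrum.\footnote{Equation (\ref{kurt}) is what the one parameter formula in Sec.~V of \cite{ZVM} gives. The ratio printed there has an extra factor $1/4$, which does not affect the criterion.} They also found numerically that the required SNR is much larger when the phase and the masses are unknown.

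For an inspiral this criterion has a peculiar feature. The amplitude falls as $f^{-7/6}$, and both noise curves used in \cite{ZVM} grow as $f^2$, so $|h|^2/S_h\propto f^{-13/3}$ at high frequency. The moment $K_2$, which fixes the CRLB, converges as $f_{cut}\to\infty$. The moment $K_4$ diverges as $f_{cut}^{2/3}$. The criterion therefore demands an arbitrarily large SNR from light binaries, because of frequencies that carry almost no signal. We ask what the second order error really is when the kurtosis is large or infinite, and whether the matched filter then remains the best estimator.

The expansions in \cite{ZVM,CF,Val08,VZ} use higher derivatives of the waveform, as do the sampling density of \cite{Val11} and the recent second order theory of peak locations \cite{GT}. In such smooth problems the bias-corrected MLE is second order efficient \cite{Efron}. First order efficiency needs much less smoothness \cite{IH}, but says nothing about the size of the correction. Signals with infinite Fisher information obey a different first order theory \cite{CDK}.

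The closest results between these extremes concern independent samples. For the double exponential density, Fisher \cite{Fisher} found that the MLE loses an amount of information of order $\sqrt n$, and the MLE is known not to be second order efficient in that model \cite{AT}. Gupta, Lee, Price and Valiant \cite{GLPV} introduced Gaussian smoothing and a smoothed Fisher information to obtain finite sample bounds for arbitrary densities. Their bounds are sharp to a factor $1+o(1)$, and the taper used below is a relative of their smoothing. Weighted filters and fractional second order terms also arise when the shape of the signal is unknown \cite{DGT,Castillo}. There they measure the cost of learning the shape, which is known in our problem.

In this paper we treat signals in Gaussian noise whose phase is linear in the unknown parameters, on a search region without ambiguities. We assume no spectral moment beyond the Fisher matrix. Our main result is a formula for the second order covariance of the MLE, valid uniformly over spectra with a given margin against ambiguity. Besides a saturated form of the kurtosis, it contains a term that describes the competition among small local maxima on top of the main lobe. We use it to find all the spectra for which the MLE is second order efficient. Efficiency holds when the kurtosis is finite or nearly finite, fails for all heavier power law tails, and \emph{returns} when the Fisher integral converges extremely slowly. The MLE never loses more than a factor two in the second order term. To our knowledge the formula and the classification are new even for one parameter.

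Section \ref{model} describes the signals and the estimators. Section \ref{second} gives the second order covariance, and Sec.~\ref{eff} the classification. Section \ref{insp} treats inspirals, with one and with several unknown parameters. Section \ref{concl} contains the conclusions. The proofs are in the appendix.

\section{Signals in additive colored Gaussian noise}\label{model}

The data are $x=h(\theta)+n$, where $n$ is stationary Gaussian noise with one sided spectral density $S_h$. The inner product is $\langle a,b\rangle=4\,\mathrm{Re}\int ab^*/S_h\,\ud f$, over a band that does not depend on $\theta$. The signal is
\begin{equation}\label{signal}
h(f;\theta)=h_0(f)\,e^{i\theta\cdot\psi(f)},\qquad \theta\in\mathbb R^D ,
\end{equation}
with $h_0$ and the real vector $\psi$ known. The arrival time corresponds to $\psi=2\pi f$, the arrival phase to $\psi=-1$, and a post-Newtonian (PN) coefficient to a power of $f$.

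Put $\rho^2=\langle h_0,h_0\rangle$ and
\begin{equation}
\ud\mu=\frac{4|h_0|^2}{\rho^2S_h}\,\ud f,\qquad \gamma=\int\psi\psi^T\ud\mu .
\end{equation}
Thus $\mu$ is a probability measure. We assume that $\gamma$ is finite and invertible. The CRLB covariance is $C_1=(\rho^2\gamma)^{-1}$. We work with
\begin{equation}
k(f)=C_1^{1/2}\psi(f),\qquad \nu=\rho^2\mu,\qquad \int kk^T\ud\nu=I .
\end{equation}
The number $|k(f)|^2$ is the variance that the CRLB assigns to the phase of the waveform at frequency $f$. For an estimator $\hat\theta$ we write
\begin{equation}
\hat u=C_1^{-1/2}(\hat\theta-\theta),\qquad \Xi=E[\hat u\hat u^T],
\end{equation}
so that the CRLB corresponds to $\Xi=I$.

The search runs over a compact set $\Theta$. We assume that, for some $c,r>0$:
\begin{quote}
(S) The set $U=C_1^{-1/2}(\Theta-\theta)$ contains the ball $|u|\le r\rho$, and $\int(1-\cos k\cdot u)\,\ud\nu\ge c|u|^2$ for all $u\in U$.
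\end{quote}
This condition does not depend on $\rho$. By compactness it holds for some $c,r$ whenever $\theta$ is interior to $\Theta$ and no other point of $\Theta$ gives the same waveform.

We call a weight $w(f)$ admissible if $0\le 1-w\le\min(|k|^2,1)$. Let $\hat\theta_w$ be a maximizer of $\langle x,w\,h(\vartheta)\rangle$ over $\vartheta\in\Theta$, and let $\Xi_w$ be its error matrix. The weight $w=1$ gives the MLE. Another admissible weight is
\begin{equation}
g(f)=e^{-|k(f)|^2/2}.
\end{equation}
The tapered template $gh$ is the average of $h$ over Gaussian parameter errors with covariance $C_1$. It depends on $\rho$, which we regard as known.

\section{Second order covariance for an arbitrary spectrum}\label{second}

Define
\begin{equation}\label{AM}
A=\int kk^T\big(1-e^{-|k|^2}\big)\ud\nu,\qquad
M=2\int kk^T\big(1-e^{-|k|^2/2}\big)\ud\nu,\qquad \delta=\tr A .
\end{equation}
Then $A\preceq M\preceq2A$ in the order of symmetric matrices. The number $\delta$ is our expansion parameter. For a fixed spectrum it tends to zero as $\rho\to\infty$, by dominated convergence, but it can do so arbitrarily slowly.

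Let $\Lambda=\delta^{-1/4}$. Let $\zeta$ be the centered stationary Gaussian field on $\mathbb R^D$ with
\begin{equation}\label{zeta}
E[\zeta(v)\zeta(0)]=\int_{|k|>\Lambda}w^2\cos(k\cdot v)\,\ud\nu,
\qquad\text{and put}\qquad
V=\mathop{\mathrm{argmax}}_v\Big[\zeta(v)-\tfrac12|v|^2\Big].
\end{equation}
The field $\zeta$ is the rapidly oscillating part of the noise in the filter output. The vector $V$ is the displacement it causes at the top of a parabolic main lobe.

\begin{theorem}\label{main}
There are $\delta_0,C>0$, depending only on $D,c,r$, with the following property. If (S) holds and $\delta\le\delta_0$, then for every admissible weight
\begin{equation}\label{mainf}
\Xi_w=I+A+\int_{|k|\le\Lambda}kk^T(w-g)^2\,\ud\nu+E[VV^T]+\mathcal R,\qquad \|\mathcal R\|\le C\delta^{21/20}.
\end{equation}
Moreover $E[VV^T]\preceq\int_{|k|>\Lambda}w^2kk^T\ud\nu$, and the bias satisfies $|E\hat u|\le C\delta^2$.
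\end{theorem}

We have not tried to optimize the exponent $21/20$. For the tapered filter and the MLE the theorem gives
\begin{align}
\Xi_g&=I+A+O(\delta^{21/20}),\label{taper}\\
\Xi_1&=I+M-\Delta+O(\delta^{21/20}),\qquad
\Delta=\int_{|k|>\Lambda}kk^T\ud\nu-E[VV^T]\succeq0 .\label{mle}
\end{align}

If $\psi$ is bounded and $\rho\to\infty$, then $\Delta=0$ eventually, and both $A$ and $M$ are asymptotic to $\int kk^T|k|^2\ud\nu$. For the arrival time this is (\ref{kurt}). In general the factor $|k|^2$ saturates. A frequency at which the phase is uncertain by much more than a radian adds its share of the Fisher information to $A$, and twice that share to $M$.

The term $\Delta$ has a mechanical interpretation. By the Hopf--Lax formula \cite{BK}, $-V$ is the velocity at time one of the inviscid potential Burgers flow with initial velocity $-\nabla\zeta$. Hence $\tr\Delta$ is the mean square velocity lost by that flow. Its shocks correspond to jumps of the MLE from one local maximum to another.

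To judge these estimators we need a benchmark. The next statement adds the term $A$ to the second order form of the van Trees inequality \cite{GL}.

\begin{proposition}\label{bayes}
Use linear coordinates in which $\gamma=I$. Let $\varpi$ be a $C^2$ probability density such that (S) holds, with the same $c,r$, at every point of its support, and let $J=\int\nabla\varpi\nabla\varpi^T/\varpi$. There are $\delta_0,C>0$, depending only on $D,c,r,\varpi$, such that for $\delta\le\delta_0$ every estimator satisfies
\begin{equation}
\int\Xi(\theta)\,\varpi(\theta)\,\ud\theta\succeq I+A-\rho^{-2}J-C\delta^{21/20}I .
\end{equation}
\end{proposition}

For a fixed spectrum with $\int|\psi|^4\ud\mu=\infty$, Fatou's lemma gives $\rho^2\delta\to\infty$. The prior term is then negligible, and by (\ref{taper}) the smallest attainable average of $\tr\Xi$ is $D+\delta+o(\delta)$.

\section{Spectra for which the matched filter is second order efficient}\label{eff}

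Fix $\mu$, $\psi$, $\Theta$ and $\theta$ satisfying (S), and let $\rho\to\infty$. We measure the loss of the MLE by
\begin{equation}
L(\rho)=\frac{\tr\Xi_1-D}{\delta},
\end{equation}
and call the MLE second order efficient if $L\to1$. Put $K(f)=\psi^T\gamma^{-1}\psi$ and
\begin{equation}
\tau(\lambda)=\int_{K>\lambda^2}K\,\ud\mu,\qquad \kappa(\lambda)=\int_{K\le\lambda^2}K^2\,\ud\mu .
\end{equation}
For the arrival time alone, $\tau(\lambda)$ is the fraction of the Fisher information that lies above $\lambda$ times the root mean square frequency, and $\kappa(\lambda)$ is the kurtosis truncated there.

\begin{theorem}\label{class}
Under these assumptions the following hold.
\begin{enumerate}
\item[(a)] $1\le\liminf L\le\limsup L\le2$.
\item[(b)] $L\to1$ if and only if one of the following conditions holds as $\lambda\to\infty$:
\begin{equation}\label{two}
\text{(i)}\quad \frac{\lambda^2\tau(\lambda)}{\kappa(\lambda)}\to0;
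\qquad\qquad
\text{(ii)}\quad \tau>0\ \text{ and }\ \frac{\tau\big(\lambda/\sqrt{\tau(\lambda)}\big)}{\tau(\lambda)}\to1 .
\end{equation}
\item[(c)] If $\tau$ is regularly varying with index $-2H$, where $0<H<1$, then $L\to2^{1-H}$.
\item[(d)] If $\tau$ is positive and slowly varying, then $L(\rho)=2-\tau\big(\rho/\sqrt{\tau(\rho)}\big)/\tau(\rho)+o(1)$.
\end{enumerate}
\end{theorem}

Class (i) contains all spectra of finite kurtosis, and also borderline ones such as a timing spectrum with tail $f^{-5}$. Class (ii) contains, for example, the tail $f^{-3}(\ln f)^{-2}$. In class (ii) nearly all the unusable information lies at extremely high frequencies. These contribute to the slope of the likelihood, but their oscillations are too small in height to move its maximum.

Parts (c) and (d) show that the limit $H\to0$ is delicate. For $\tau(\lambda)\sim\exp[-a(\ln\lambda)^p]$ with $a>0$, part (d) gives
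\begin{equation}
\lim L=\begin{cases}1,&0<p<1/2,\\ 2-e^{-a^2/4},&p=1/2,\\ 2,&1/2<p<1.\end{cases}
\end{equation}
Thus every value in $[1,2]$ occurs for some fixed timing spectrum. In all these examples $\tr M/\delta\to2$, so the differences among them come entirely from $\Delta$.

\section{Inspiral waveforms}\label{insp}

Let $|h_0|\propto f^{-7/6}$ on $[f_{low},f_{cut}]$, with $f_{low}>0$. Let $S_h$ be continuous and positive on $[f_{low},\infty)$, with $S_h/f^2$ tending to a positive constant. For $f_{cut}=\infty$ the density of $\mu$ is then asymptotic to $p_\infty f^{-13/3}$, which defines $p_\infty$.

The unknowns are the arrival time $t$ and a fixed, possibly empty, list of further parameters. We require their functions $\psi_a$ to be analytic on $[f_{low},\infty)$, of size $o(f)$, and linearly independent together with $f$. This covers:
\begin{itemize}
\item time and phase, at any PN order;
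\item freely varying PN coefficients up to 3.5PN;
\item the four parameters $(t,\phi,\mathcal M,\eta)$ at 1PN, where the masses are smooth functions of the coefficients of $f^{-5/3}$ and $f^{-1}$.
\end{itemize}
We fix $\Theta$ with $\theta$ in its interior and with no other point giving the same waveform. For equal masses the search must therefore extend past $\eta=1/4$.

Let $\sigma_t^2=(C_1)_{tt}$, and define the effective bandwidth $B$ as the value of $1/(2\pi\rho\sigma_t)$ at $f_{cut}=\infty$. It depends on which parameters are unknown. Let $q$ be a function of the parameters, bounded on $\Theta$ and smooth near $\theta$, with $\nabla q(\theta)\ne0$. Let $\sigma_q^2$ be its CRLB variance, and $R_q$ its CRLB correlation coefficient with $t$ at $f_{cut}=\infty$.

\begin{corollary}\label{cor}
Let $\rho\to\infty$ with $2\pi f_{cut}\sigma_t\to\alpha\in(0,\infty]$, the choice $f_{cut}=\infty$ being allowed. Then the MLE satisfies
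\begin{equation}\label{inspf}
\frac{E[(q(\hat\theta)-q(\theta))^2]}{\sigma_q^2}
=1+\frac{p_\infty R_q^2\,G(\alpha)}{B^{10/3}\rho^{4/3}}+o(\rho^{-4/3}),
\qquad
G(\alpha)=2\int_0^\alpha s^{-7/3}\big(1-e^{-s^2/2}\big)\ud s .
\end{equation}
For the tapered filter, $G(\alpha)$ is replaced by $G_*(\alpha)=\int_0^\alpha s^{-7/3}(1-e^{-s^2})\,\ud s$. In particular
\begin{equation}
G_*(\infty)=\tfrac34\Gamma(\tfrac13)\simeq2.01,\qquad G(\infty)=2^{1/3}G_*(\infty)\simeq2.53 .
\end{equation}
\end{corollary}

\subsection{One dimensional parameter space}

The kurtosis formula (\ref{kurt}) amounts to replacing $G(\alpha)$ by its small $\alpha$ form $\frac32\alpha^{2/3}$. It is accurate when $2\pi f_{cut}\sigma_t\ll1$, and it overestimates the correction by an unbounded factor as $\alpha$ grows. For two neutron stars of $1.4M_\odot$ the last stable orbit is at about $1.57$ kHz, so $\alpha=1$ corresponds to $\sigma_t\simeq0.1$ ms.

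Even discarding data improves on the MLE. By (\ref{mainf}), a frequency with $|k|\le\Lambda$ costs less with $w=0$ than with $w=1$ as soon as $g<1/2$. Removing all frequencies with $|k|^2>2\ln2$ lowers the constant $2.53$ to
\[
\tfrac34\,2^{1/3}\int_0^{\ln2}y^{-2/3}e^{-y}\ud y\simeq2.15 .
\]

\subsection{Several unknown parameters}

The leading correction has rank one. Every other parameter inherits it through its correlation with the arrival time. Conversely, the other parameters affect the timing correction only through $B$.

Take $f_{cut}=\infty$, and ask that the timing variance exceed its CRLB by at most a fraction $\varepsilon$. As $\varepsilon\to0$, the SNR beyond which this holds is asymptotic to
\begin{equation}
\big(p_\infty G(\infty)/\varepsilon\big)^{3/4}B^{-5/2}.
\end{equation}
If further unknown parameters multiply $\sigma_t$ by $b$, they therefore multiply the necessary SNR by $b^{5/2}$. In this limit we obtain an exact law for the growth observed in \cite{ZVM}.

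\section{Conclusions}\label{concl}

For signals of the form (\ref{signal}) satisfying (S), the second order error of matched filtering can be computed without any assumption on the kurtosis. It is given by (\ref{mle}). It lies between one and two times the benchmark $\delta$, and it matches the benchmark exactly for the two classes (\ref{two}). For inspirals in shot noise without cutoff, the relative correction is of order $\rho^{-4/3}$.

The constants in our remainders are not explicit, so we make no claim about numerical accuracy at a given SNR. The four parameter 3.5PN family, whose phase is nonlinear in the mass parameters, is not covered. Neither is a cutoff that varies with the template.

\appendix
\section{Derivation of the results}

\subsection{Conventions and two lemmas}

Constants depend only on the quantities allowed in the statement being proved, and $\delta$ is sufficiently small. We write $X=O_*(s)$ if $\|X\|_{L^p}\le C_ps$ for every finite $p$. From (\ref{AM}),
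\begin{equation}\label{basic}
\delta\le\int|k|^2\min(|k|^2,1)\,\ud\nu\le2\delta .
\end{equation}
Since $\int K\ud\mu=D$, the set $\{K>D/2\}$ carries at least half of this integral. Hence $\delta\ge\frac D2(1-e^{-D/2\rho^2})$, and so $\rho^{-2}\le C\delta$.

We call an event rare if its probability is $O(\rho^{-j})$ for every $j$. If $X=O_*(1)$, then $\{|X|>r\rho/16\}$ is rare. A variable that is $O_*$ of a power of $\rho$ becomes $O_*(\delta^2)$ when restricted to a rare event.

\begin{lemma}\label{chain}
Let $X$ be a centered Gaussian field on $\mathbb R^D$ with $\|X(v)-X(v')\|_{L^2}\le\omega(s)|v-v'|$ for $|v|,|v'|\le s$, where $\omega$ is nondecreasing. Then $X$ has a continuous version. For each $b>0$ there is $Y=O_*(1)$, with constants depending only on $D$, such that for all $v$
\[
|X(v)-X(0)|\le Y\,b\,(1+|v|/b)^{3/2}\,\omega(2|v|+b).
\]
\end{lemma}

\noindent\emph{Proof.} Let $S_n$ be the supremum of $|X(v)-X(0)|$ over $|v|\le2^nb$. Dudley's entropy bound and Gaussian concentration \cite{AW} give continuity and $S_n=O_*(2^nb\,\omega(2^nb))$. Take for $Y$ a constant multiple of $\sum_{n\ge0}2^{-n/2}S_n/(2^nb\,\omega(2^nb))$. \hfill$\square$

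\begin{lemma}\label{parab}
Let $\zeta(v)=\int[\cos(k\cdot v)\,\ud W_1+\sin(k\cdot v)\,\ud W_2]$, where $W_1,W_2$ are independent white noises with a finite control measure $\nu'$ and $\int|k|^2\ud\nu'\le2$. Then $\zeta(v)-|v|^2/2$ has almost surely a unique maximizer $V$, which is symmetric in law and $O_*(1)$. Moreover:
\begin{enumerate}
\item[(a)] If a random point $v$ falls short of the maximum by $\varepsilon$, then $E|v-V|\le2D(E\varepsilon)^{1/2}$.
\item[(b)] $E[VV^T]\preceq\Sigma:=\int kk^T\ud\nu'$.
\item[(c)] $\int\min(|k|^2,1)\,\ud\nu'\le C\,E|V|^2$.
\item[(d)] Along any sequence of such fields with $\int_{1/b\le|k|\le b}|k|^2\ud\nu'\to0$ for every $b>1$, we have $E|V|^2=\int_{|k|\le1}|k|^2\ud\nu'+o(1)$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} By Lemma \ref{chain}, maximizers exist and satisfy $|V|^2\le CY(1+|V|)^{3/2}$. Hence $V=O_*(1)$. Put
\[
Q(z)=\max_v\big[\zeta(z+v)-\tfrac12|v|^2\big],\qquad
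\Phi(z)=Q(z)+\tfrac12|z|^2=\max_v\big[\zeta(v)+z\cdot v-\tfrac12|v|^2\big].
\]
The field $Q$ is stationary and $\Phi$ is convex. Thus $Q$ is locally Lipschitz and differentiable almost everywhere. By stationarity and Fubini's theorem it is almost surely differentiable at each fixed $z$. At such a point the maximizer $V(z)$ in the definition of $Q$ is unique and equals $\nabla Q(z)$. The symmetry of $V=V(0)$ follows from that of $\zeta$ under $v\mapsto-v$.

(a) The variable $P(z)=\Phi(z)-\Phi(0)-z\cdot V$ is nonnegative and has mean $|z|^2/2$. Since $\Phi(z)\ge\Phi(0)-\varepsilon+z\cdot v$, we have $z\cdot(v-V)\le P(z)+\varepsilon$. Taking $z=\pm se_j$ gives $sE|v_j-V_j|\le s^2+E\varepsilon$. Optimize over $s$ and sum over $j$.

(b) Suppose first that $\zeta$ is a finite trigonometric sum and that $\Sigma$ is invertible. Then $\zeta$ is linear in a finite dimensional Gaussian vector $X$. The point $v$ is the maximizer exactly when $\nabla\zeta(v)=v$ and $\zeta(v+\cdot)$ belongs to
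\[
\mathcal K=\big\{\zeta:\ \zeta(y)-\zeta(0)-y\cdot\nabla\zeta(0)\le\tfrac12|y|^2\ \text{ for all }y\big\}.
\]
We use the Kac--Rice formula \cite{AW}. Here it is the area formula for the projection of the manifold $\{(v,X):\nabla\zeta(v)=v\}$ onto $X$, so Borel weights are allowed. By stationarity it shows that $V$ has density $\varphi_\Sigma(v)F(v)$, where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density and
\[
F(v)=E\big[\det(I-\nabla^2\zeta(0))\,\mathbf 1_{\mathcal K}\ \big|\ \nabla\zeta(0)=v\big].
\]
The set $\mathcal K$ is convex in $X$, and $I-\nabla^2\zeta(0)\succeq0$ on it. The integrand is therefore log-concave in $X$. Under the conditioning, $X$ is a fixed Gaussian vector plus a linear function of $v$. Marginals of log-concave functions are log-concave, by Pr\'ekopa's theorem, so $F$ is log-concave. By the Brascamp--Lieb inequality, a density equal to $\varphi_\Sigma$ times a log-concave function has covariance at most $\Sigma$ (see \cite{BL} for both results). Since $EV=0$, this proves (b) for finite sums.

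In general, approximate $k$ in $L^2(\nu')$ by simple functions. Add an independent stationary trigonometric field of vanishing amplitude to make $\Sigma$ invertible. The resulting fields converge to $\zeta$ pointwise in $L^2$. They are tight on compact sets by Kolmogorov's criterion, so they converge locally uniformly in probability. Uniqueness of $V$ and the uniform moment bounds give $L^2$ convergence of the maximizers, and (b) follows.

(c) Lemma \ref{chain} with $b=\|V\|_{L^2}$ and H\"older's inequality give
\[
E|Q(0)-\zeta(0)|\le E|\zeta(V)-\zeta(0)|\le C\|V\|_{L^2},
\]
which is trivial if $V=0$. Also $Q(z)-Q(0)=\int_0^1z\cdot V(sz)\,\ud s$. Hence $E|\zeta(z)-\zeta(0)|\le C\|V\|_{L^2}$ for $|z|\le1$. The increment is Gaussian, so $\int(1-\cos k\cdot z)\ud\nu'\le CE|V|^2$. Averaging over the unit ball gives (c).

(d) The hypothesis and $\int|k|^2\ud\nu'\le2$ imply $\int\min(|k|^4,1)\,\ud\nu'\to0$. Put $Z'=\int_{|k|\le1}k\,\ud W_2$ and $e(v)=\zeta(v)-\zeta(0)-v\cdot Z'$. The variance of $e(v)$ is at most $C(1+|v|)^4\int\min(|k|^4,1)\ud\nu'$. By tightness, $e\to0$ locally uniformly in probability. Since $\frac12|V-Z'|^2\le e(V)-e(Z')$, and both $V$ and $Z'$ are $O_*(1)$, we obtain $V-Z'\to0$ in $L^2$. \hfill$\square$

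\medskip
For the field (\ref{zeta}) we apply the lemma to $\zeta(\sqrt\delta\,v)/\delta$. This field has wave vectors $\sqrt\delta\,k$ and control measure $w^2\nu/\delta^2$ on $\{|k|>\Lambda\}$, and its maximizer is $V/\sqrt\delta$. Thus $V=O_*(\sqrt\delta)$, while (a) and (b) keep their form. In particular (b) is the bound on $E[VV^T]$ in Theorem \ref{main}.

\subsection{Proof of Theorem \ref{main}}

In the coordinate $u$ the filter output is
\[
\ell_w(u)=\int w\cos(k\cdot u)\,\ud\nu+\int w\,[\cos(k\cdot u)\,\ud W_1+\sin(k\cdot u)\,\ud W_2],
\]
where $W_1,W_2$ are independent white noises on the frequency axis with control measure $\nu$. The log-likelihood ratio is $\ell_1(u)-\ell_1(0)$, and the score is $Z=\int k\,\ud W_2\sim N(0,I)$.

\emph{Step 1: localization.} By (S), admissibility and (\ref{basic}), $\int w(1-\cos k\cdot u)\ud\nu\ge(c-\delta)|u|^2$ on $U$. Lemma \ref{chain} with $\omega=b=1$ gives
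\begin{equation}\label{loc}
\ell_w(u)-\ell_w(0)\le-\tfrac c2|u|^2+Y(1+|u|)^{3/2},\qquad u\in U .
\end{equation}
Hence $\hat u=O_*(1)$.

\emph{Step 2: the Cram\'er--Rao identity.} Call $u\in\mathbb R^D$ a peak if it maximizes $\ell_w$ over the ball of radius $r\rho/2$ about $u$. A peak in $\mathcal B=\{|u|\le r\rho/4\}$ maximizes $\ell_w$ over $\mathcal B$. A continuous Gaussian process on a compact set whose increments all have positive variance has almost surely a unique maximizer (Lemma 2.6 of \cite{KP}). The first inequality of Step 1 gives this positivity on $\mathcal B$. So $\mathcal B$ contains at most one peak $u_*$.

Let $\chi$ be a smooth odd map with $\chi(u)=u$ for $|u|\le r\rho/16$, with support in $|u|\le r\rho/8$, and with derivative bounded by a constant. Terms containing $u_*$ are set to zero if there is no peak in $\mathcal B$. When the true parameter is moved to $u=y$, the law of $\ell_w(y+\cdot)$ does not depend on $y$. Therefore
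\[
E\big[\chi(u_*-y)\,e^{\ell_1(y)-\ell_1(0)}\big]
\]
is constant for $|y|<r\rho/8$. Since $\gamma$ is finite, the likelihood ratio is differentiable in $L^1$ at $y=0$, with gradient $Z$. Differentiating gives $E[\chi(u_*)Z^T]=E[D\chi(u_*)]$. Reflection symmetry gives $E\chi(u_*)=0$.

Outside a rare event, $\chi(u_*)=\hat u$ and $D\chi(u_*)=I$. Thus $E\hat u=O(\delta^2)$ and $E[\hat uZ^T]=I+O(\delta^2)$. Consequently
\begin{equation}\label{CR}
\Xi_w=I+E\big[(\hat u-Z)(\hat u-Z)^T\big]+O(\delta^2).
\end{equation}
It remains to find $\hat u-Z$ to leading order.

\emph{Step 3: splitting the band.} Write $\lo=\{|k|\le\Lambda\}$ and $\hi=\{|k|>\Lambda\}$. Split $Z=Z_0+Z_1$ accordingly. The covariance $T=\int_\hi kk^T\ud\nu$ of $Z_1$ has trace at most $2\delta$. Up to a term independent of $u$,
\[
\ell_w(u)=Z_0\cdot u-\tfrac12|u|^2+m(u)+\xi(u)+\zeta(u),
\]
where $\zeta$ is the noise from the band $\hi$, and
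\begin{align*}
m(u)&=\tfrac12|u|^2-\int w(1-\cos k\cdot u)\,\ud\nu,\\
\xi(u)&=\int_\lo\big[w(\cos k\cdot u-1)\,\ud W_1+(w\sin k\cdot u-k\cdot u)\,\ud W_2\big].
\end{align*}
The field $\xi$ is smooth, and $\nabla\xi(u)$ has covariance
\[
N(u)=\int_\lo kk^T\big[(1-w)^2+2w(1-\cos k\cdot u)\big]\ud\nu .
\]
Admissibility and (\ref{basic}) give
\begin{equation}\label{bounds}
|\nabla m(u)|\le C\delta(1+|u|)^3,\qquad
\tr N(u)\le C\delta(1+|u|)^2,\qquad
E|\nabla^2\xi(u)|^2\le2\Lambda^2\delta=2\delta^{1/2}.
\end{equation}

Now regress $\xi$ on $Z_0$. We have $\xi(u)=\tilde\xi(u)+Z_0\cdot\beta(u)$, where
\[
\beta(u)=(I-T)^{-1}\int_\lo k\,(w\sin k\cdot u-k\cdot u)\,\ud\nu,\qquad |D\beta(u)|\le C\delta(1+|u|)^2 .
\]
Then $Z_0$, $\tilde\xi$ and the noises on $\hi$ are independent. The derivatives of $\tilde\xi$ have no larger $L^2$ norms than those of $\xi$, and $\nabla\tilde\xi(u)$ has covariance $N(u)+O(\delta^2(1+|u|)^4)$. The function $\tilde m=m+Z_0\cdot\beta$ has gradient at most $C\delta(1+|Z_0|)(1+|u|)^3$.

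\emph{Step 4: position of the maximum.} Outside a rare event $Z_0\in U$, and then $\ell_w(\hat u)\ge\ell_w(Z_0)$. Apply Lemma \ref{chain} to $(\tilde\xi+\zeta)(Z_0+\cdot)$, conditionally on $Z_0$, with $b=\sqrt\delta$ and $\omega(s)=C\sqrt\delta(1+|Z_0|+s)$. Since $\hat u$ and $Z_0$ are $O_*(1)$, this gives
\[
\tfrac12|\hat u-Z_0|^2\le Y'\delta\,\big(1+|\hat u-Z_0|/\sqrt\delta\big)^{3/2},\qquad Y'=O_*(1).
\]
Hence $\hat u-Z_0=O_*(\sqrt\delta)$.

Put $a=\nabla\tilde\xi(Z_0)=O_*(\sqrt\delta)$ and $y=Z_0+a$. Up to a term independent of $u$,
\[
\ell_w(u)=-\tfrac12|u-y|^2+\zeta(u)+e(u),\qquad
e(u)=[\tilde m(u)-\tilde m(Z_0)]+[\tilde\xi(u)-\tilde\xi(Z_0)-a\cdot(u-Z_0)].
\]
Apply Lemma \ref{chain} to the second bracket, with $b=\sqrt\delta$ and $\omega(s)=C\delta^{1/4}s$, as (\ref{bounds}) allows. We find $e(u)=O_*(\delta^{5/4})$ at every random point $u=Z_0+O_*(\sqrt\delta)$.

Realize $V$ as the maximizer of $\zeta(y+v)-|v|^2/2$. The point $y$ depends only on the band $\lo$, and $\zeta$ is stationary. So $V$ has the law (\ref{zeta}) and is independent of the band $\lo$. Outside a rare event $y+V\in U$, and then $\hat u-y$ falls short of this maximum by at most $e(\hat u)-e(y+V)$. On the rare event the shortfall is $O_*(1)$. Lemma \ref{parab}(a) now gives
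\[
E|\hat u-y-V|\le C\delta^{5/8}.
\]
The same vector is $O_*(\sqrt\delta)$. By interpolation between $L^1$ and $L^6$, its $L^2$ norm is at most $C(\delta^{5/8})^{2/5}(\delta^{1/2})^{3/5}$. Therefore
\begin{equation}\label{rep}
\big\|\hat u-Z-(a+V-Z_1)\big\|_{L^2}\le C\delta^{11/20}.
\end{equation}

\emph{Step 5: second moments.} Both $V$ and $Z_1$ are centered and independent of $a$, so $E[aV^T]=E[aZ_1^T]=0$. Next,
\[
E\cos(k\cdot Z_0)=e^{-k^T(I-T)k/2}=g+O\big(\delta\min(|k|^2,1)\big).
\]
Conditioning on $Z_0$ gives
\begin{equation}\label{aa}
E[aa^T]=EN(Z_0)+O(\delta^2)=\int_\lo kk^T\big[(1-g^2)+(w-g)^2\big]\ud\nu+O(\delta^2).
\end{equation}
Also $E[Z_1Z_1^T]=T=\int_\hi kk^T(1-g^2)\ud\nu+O(\delta^2)$, since $g^2\le e^{-\Lambda^2}$ on $\hi$.

It remains to bound $E[VZ_1^T]$. Fix $k$ with $|k|>\Lambda$, and put $n=k/|k|$. The derivative of $e^{ik\cdot(z+\nabla\tilde\xi(z))}$ along $n$ equals this function times $i|k|(1+n^T\nabla^2\tilde\xi(z)n)$. Gaussian integration by parts in $Z_0$, at fixed $\tilde\xi$, therefore gives
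\begin{equation}\label{cf}
|Ee^{ik\cdot y}|\le C/|k|+E|\nabla^2\tilde\xi(Z_0)|\le C\delta^{1/4}.
\end{equation}
On the band $\hi$ define the rotated noises
\[
\ud W_1'=\cos(k\cdot y)\,\ud W_1+\sin(k\cdot y)\,\ud W_2,\qquad
\ud W_2'=-\sin(k\cdot y)\,\ud W_1+\cos(k\cdot y)\,\ud W_2 .
\]
They are white noises independent of $y$, and $V$ is a function of them alone. Moreover $Z_1=\int_\hi k[\sin(k\cdot y)\ud W_1'+\cos(k\cdot y)\ud W_2']$. Average over $y$ first, and then use the Cauchy--Schwarz inequality and (\ref{cf}):
\[
\|E[VZ_1^T]\|\le\|V\|_{L^2}\Big(\int_\hi|k|^2\,|Ee^{ik\cdot y}|^2\ud\nu\Big)^{1/2}\le C\delta^{5/4}.
\]
Insert these moments and (\ref{rep}) into (\ref{CR}). The largest error is $O(\delta^{1/2}\delta^{11/20})$, and we obtain (\ref{mainf}). \hfill$\square$

\subsection{Proof of Proposition \ref{bayes}}

Expectations now include the average over $\theta$. The posterior mean minimizes the averaged error matrix, so it suffices to treat its scaled error $\bar u$.

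Put $s=\nabla\ln\varpi(\theta)$ and $S=Z+s/\rho$. The matrix $J$ is finite, because a nonnegative $C^2$ function of compact support satisfies $|\nabla\varpi|^2\le C\varpi$. Integration by parts in $\theta$ gives $E[\bar uS^T]=I$, while $E[SS^T]=I+\rho^{-2}J$. Hence
\begin{equation}\label{VT}
E[\bar u\bar u^T]=I-\rho^{-2}J+E\big[(\bar u-S)(\bar u-S)^T\big].
\end{equation}

Define $m$ and $\xi$ as in Step 3, with $w=1$ and with the whole band in place of $\lo$. The first two bounds in (\ref{bounds}) still hold, the gradient of $\xi$ being taken in mean square. Lemma \ref{chain} gives $|\xi(u)|\le Y\sqrt\delta(1+|u|)^{5/2}$, where we take $Y=O_*(1)$ large enough to serve in (\ref{loc}) too. Let $E'$ denote the average over an auxiliary vector $Z'\sim N(0,I)$. Bayes' formula reads
\[
\bar u-Z=\frac{E'[Z'\,\Pi(Z+Z')]}{E'[\Pi(Z+Z')]},\qquad
\Pi(u)=e^{m(u)+\xi(u)}\,\frac{\varpi(\theta+u/\rho)}{\varpi(\theta)} .
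\]

Let $b=\delta^{-1/100}$, and let $\mathcal G$ be the event that $\varpi(\theta)\ge\delta^{1/8}$, $|Z|\le b$ and $Y\le b$. Its complement has probability $O(\delta^{1/8})$. On $\mathcal G$, for $|u|\le b^3$, we have
\[
|\xi(u)|+|s\cdot u|/\rho\le C\delta^{1/3},\qquad
|m(u)|+\frac{|u|^2}{\rho^2\varpi(\theta)}\le C\delta^{2/3}.
\]
Thus $\Pi(u)=1+\xi(u)+s\cdot u/\rho+O(\delta^{2/3})$ there. By (\ref{loc}), the region $|u|>b^3$ contributes less than any power of $\delta$ to both averages. The same is true with $1+\xi+s\cdot u/\rho$ in place of $\Pi$, by the Gaussian tail of $Z'$. Therefore, on $\mathcal G$,
\[
\bar u-S=\bar a(Z)+O(\delta^{2/3}),
\]
where
\[
\bar a(z)=E'[Z'\xi(z+Z')]=\int k\big[-g\sin(k\cdot z)\,\ud W_1+(g\cos k\cdot z-1)\,\ud W_2\big].
\]
This has the form of $\nabla\xi$ for the weight $w=g$. Removing its regression on $Z$, as in Step 3, changes $\bar a(Z)$ by $O_*(\delta)$. The calculation (\ref{aa}) then gives $\bar a(Z)=O_*(\sqrt\delta)$, with second moment matrix $A+O(\delta^{3/2})$. Restricting to $\mathcal G$ changes this matrix by $O(\delta^{17/16})$, by the Cauchy--Schwarz inequality. The last term of (\ref{VT}) is therefore at least $A-C\delta^{17/16}I$, which proves the claim. \hfill$\square$

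\subsection{Proof of Theorem \ref{class}}

Part (a) follows from (\ref{mainf}), (\ref{mle}) and $M\preceq2A$. For the other parts we use
\[
\int_{|k|>b}|k|^2\ud\nu=\tau(b\rho),\qquad \delta\le\tau(\rho)+\kappa(\rho)/\rho^2\le2\delta .
\]

(b) By (\ref{mainf}), $L\to1$ if and only if both $\int_\lo|k|^2(1-g)^2\ud\nu$ and $E|V|^2$ are $o(\delta)$.

For $b>1$, the region $|k|\le1/b$ contributes at most $2\delta/b^2$ to the integral. On $|k|>1/b$ the factor $(1-g)^2$ lies between a positive constant and one. So the integral is $o(\delta)$ exactly when $\tau(\rho/b)-\tau(\Lambda\rho)=o(\delta)$ for every $b$. By Lemma \ref{parab}(c) and (d), $E|V|^2=o(\delta)$ exactly when $\tau(\Lambda\rho)-\tau(b\rho/\sqrt\delta)=o(\delta)$ for every $b$. Hence $L\to1$ is equivalent to
\begin{equation}\label{gap}
\tau(\rho/b)-\tau(b\rho/\sqrt\delta)=o(\delta)\qquad\text{for every }b>1 .
\end{equation}

Under (i) we have $\tau(\rho/b)=o(\kappa(\rho)/\rho^2)=o(\delta)$, so (\ref{gap}) holds. Under (ii) the function $\tau$ is slowly varying, because it is monotone and tends to zero. Since $\delta\ge\tau(\rho)/2$, both terms in (\ref{gap}) are then asymptotic to $\tau(\rho)$, and (\ref{gap}) holds again.

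Conversely, assume (\ref{gap}), and put
\[
z(\rho)=\frac{\tau(\rho)}{\tau(\rho)+\kappa(\rho)/\rho^2}\in[0,1].
\]
Uniformly for $1\le s\le2$, condition (\ref{gap}) gives $\tau(s\rho)=\tau(\rho)+o(\delta)$ and $\kappa(s\rho)=\kappa(\rho)+o(\rho^2\delta)$. Hence
\begin{equation}\label{flow}
1-z(s\rho)=\frac{1-z(\rho)}{1+(s^2-1)z(\rho)}+o(1).
\end{equation}
If $z\to0$, then (i) holds. Otherwise there is $z_0\in(0,1)$ with $z(\rho_0)\ge z_0$ for arbitrarily large $\rho_0$. As long as $z\ge z_0$, equation (\ref{flow}) with $s=2$ divides $1-z$ by at least $1+3z_0$, up to $o(1)$. For large $\rho_0$ the sequence $z(2^n\rho_0)$ therefore stays above $z_0$ and tends to one. Using (\ref{flow}) for intermediate $s$ gives $z(\rho)\to1$. Thus $\tau>0$ and $\delta$ is comparable to $\tau(\rho)$. Now (\ref{gap}) implies (ii).

(c), (d) Let $\tau$ be regularly varying with index $-2H$, where $0\le H<1$. For $F(s)=1-e^{-s}$ and for $F(s)=2(1-e^{-s/2})$, Fubini's theorem and Karamata's theorem for Laplace transforms \cite{BGT} give
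\[
\int|k|^2F(|k|^2)\,\ud\nu=\int_0^\infty F'(s)\,\tau(\rho\sqrt s)\,\ud s\sim\tau(\rho)\int_0^\infty F'(s)s^{-H}\ud s .
\]
Thus $\delta\sim\Gamma(1-H)\tau(\rho)$ and $\tr M\sim2^{1-H}\delta$. If $H>0$, then $0\le\tr\Delta\le\tau(\Lambda\rho)=o(\delta)$, which proves (c).

If $H=0$, slow variation shows that the band $1/b\le\sqrt\delta\,|k|\le b$ contributes $o(\delta)$ to $\int|k|^2\ud\nu$. Lemma \ref{parab}(d) gives $E|V|^2=\tau(\Lambda\rho)-\tau(\rho/\sqrt\delta)+o(\delta)$. Hence $\tr\Delta=\tau(\rho/\sqrt\delta)+o(\delta)$. Since $\delta\sim\tau(\rho)$, this proves (d). \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

Fix $f_1>f_{low}$. By analyticity, two waveforms of the family that agree on $[f_{low},f_1]$ agree everywhere. Restricting the integral in (S) to this interval shows that (S) holds with the same $c,r$ for all $f_{cut}\ge f_1$. We take the limit through such cutoffs. Then $\rho\sigma_t$ is bounded, so $f_{cut}\to\infty$ and $\gamma$ tends to its value $\gamma_\infty$ for the infinite band.

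Substitute $f=\rho Bs$. For fixed $0<s<\alpha$ we have $k\to s\,n$, where $n=2\pi B\gamma_\infty^{-1/2}e_t$ is a unit vector, and
\[
\rho^{4/3}\,\frac{\ud\nu}{\ud s}\to p_\infty B^{-10/3}s^{-13/3}.
\]
Throughout the band $|k|\le Cs$ and $\rho^{4/3}\ud\nu/\ud s\le Cs^{-13/3}$. The function $s^{-7/3}\min(s^2,1)$ is integrable, so dominated convergence gives
\[
\rho^{4/3}M\to p_\infty B^{-10/3}G(\alpha)\,nn^T,\qquad
\rho^{4/3}A\to p_\infty B^{-10/3}G_*(\alpha)\,nn^T .
\]
In particular $\delta$ is of order $\rho^{-4/3}$. The same bounds give $\tr\Delta\le C(\rho\Lambda)^{-4/3}=o(\delta)$.

Finally, Taylor's formula and Step 1 give
\[
\frac{q(\hat\theta)-q(\theta)}{\sigma_q}=e\cdot\hat u+\rho^{-1}\mathcal Q(\hat u)+O_*(\rho^{-2}),
\]
where $e$ is a unit vector with $e\cdot n\to R_q$, and $\mathcal Q$ is a quadratic form with bounded coefficients. By Step 4, $\hat u=Z+O_*(\sqrt\delta)$, so the third moments of $\hat u$ are $O(\sqrt\delta)$. The mean square of the left side is therefore $e^T\Xi e+O(\rho^{-5/3})$. Equations (\ref{taper}) and (\ref{mle}) now give (\ref{inspf}) and its tapered version. The values at $\alpha=\infty$ follow from one integration by parts. \hfill$\square$

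\end{document}
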